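# Matrix-Measure Certificates for Weighted $p$-Norm Lyapunov Functions: When They Are Exact and Which Eigenvalues They Allow

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $1<p<\infty$ and let $R$ be a real $r\times n$ matrix of full column rank. One way to certify that $\|Rx\|_p^p$ is a Lyapunov function for $\dot x=Ax$, recently used in the design of dwell-time switching laws, is to exhibit a real matrix $\Gamma$ with $\Gamma R=RA$ and negative matrix measure $\mu_p(\Gamma)$. This paper asks what is lost in doing so. We prove that, for given $p$, $n$ and $r$, every such Lyapunov function has a certificate if and only if $n=1$, $r=n$, $p=2$, or both $n=2$ and $p<2$. The last case rests on an extension theorem: for $1<p<2$, every linear map from a plane in $\ell_p^r$ into $\ell_p^s$ extends to $\ell_p^r$ with the same norm. We then determine, for every $r\ge2$, the exact set of eigenvalues of real $r\times r$ matrices with $\mu_p<0$. It is a sector whose aperture is computed from $r$ equally spaced directions and the exponent $\min\{p,p/(p-1)\}$. This $p$-norm counterpart of the Dmitriev–Dynkin sector gives the least order of a certificate for every planar Hurwitz system.

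**Index Terms**—Lyapunov functions, matrix measures, eigenvalue localization, switched affine systems.

## I. Introduction

Weighted norms $\|Rx\|$ are among the simplest alternatives to quadratic Lyapunov functions. Their decrease along $\dot x=Ax$ is usually verified by lifting the dynamics to the variable $y=Rx$: one looks for $\Gamma$ such that $\Gamma R=RA$ and $\dot y=\Gamma y$ contracts the unweighted norm [2]. When $R$ is tall, this demands contraction on the whole space of $y$, although only the range of $R$ is ever visited.

Such certificates are central to the recent work of Cinto, Vallarella, Haimovich and Pellanda [1], who practically stabilize switched affine systems under dwell time using a weighted $p$-norm Lyapunov function of the average system. Since $\mu_p$ has no closed form in general, they certify a polytopic function first and then interpolate. For eigenvalues $-\alpha\pm\mathrm j\omega$, their existence proof uses $r$ equally spaced rows under the sufficient condition $\alpha>\omega\tan(\pi/2r)$. Two questions arise. For which exponents and dimensions does the certificate detect every weighted $p$-norm Lyapunov function? And exactly which oscillations can a certificate of order $r$ accommodate?

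Earlier answers concern special exponents or are qualitative. For example, the certificate is necessary for $p=2$ and $p=\infty$ (see [3] and [1, Lemma IV.3]), whereas [4] shows that necessity fails for some norms and ties it to an extension property of the norm. For $p\in\{1,\infty\}$, the threshold $\tan(\pi/2r)$ is sharp by the theorem of Dmitriev and Dynkin [5]; see also [3]. For other $p\ne2$, the results of Lyubich [6] and Glück [7] exclude nonzero imaginary eigenvalues when $\mu_p(\Gamma)\le0$. More recently, Kuang and Lin [8] describe the eigenvalue cone of $2\times2$ matrices that contract a weighted $1$- or $\infty$-norm, and leave other exponents and dimensions as an open problem.

This work answers both questions for all $p\in(1,\infty)$. Apart from the elementary cases $n=1$, $r=n$ and $p=2$, the certificate is always exact in just one regime: planar systems with $p<2$, for any number of rows. Moreover, for $r\ge2$ and $\omega>0$, a real $r\times r$ matrix with $\mu_p<0$ can have the eigenvalue $-\alpha+\mathrm j\omega$ if and only if

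$$\frac{\alpha}{\omega}>\max_\theta\ \frac1{p_*}\frac{\mathrm d}{\mathrm d\theta}\log\sum_{i=0}^{r-1}\Big|\sin\Big(\theta+\frac{i\pi}{r}\Big)\Big|^{p_*},\qquad p_*:=\min\Big\{p,\frac p{p-1}\Big\}.$$

For strict contraction, this settles the problem of [8] in dimension two and gives the sharp restriction on a single eigenvalue in every dimension.

Several tools are borrowed. The duality between extension problems and quotients of $\ell_p$ follows the ideas of Kwapień [9] and Maurey [10]. At $p=1$, our planar results correspond to the embedding of every normed plane in $L_1$ [11] and to Blackwell's comparison of dichotomies [12]. Inverting the cosine transform by continuation in the exponent is standard [13]. The optimality of equal spacing is proved with the linear programming method of Yudin [14] and the interpolation argument of Cohn and Kumar [15]. Our potential is not absolutely monotone, so that argument needs an additional step.

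Section II classifies the cases of exactness, and Section III determines the eigenvalue sector. Section IV gives an example and Section V closes the paper. Three technical proofs are placed in the appendices.

**Notation.** All matrices are real, $\mathrm j$ is the imaginary unit, and $\ell_p^r$ is $\mathbb R^r$ with the $p$-norm. We write $q:=p/(p-1)$, $e(\theta):=[\sin\theta,\ \cos\theta]^\top$, and $\varphi(t):=|t|^{p-1}\operatorname{sign}t$, applied componentwise to vectors. For a matrix $X$, $X_{i:}$ is its $i$-th row, $X^\dagger$ its pseudoinverse, $\|X\|_p$ its induced norm, and $|X|_p$ the $p$-norm of its entries. By Lumer's formula [16], the matrix measure satisfies

$$\mu_p(\Gamma):=\lim_{t\to0^+}\frac{\|I+t\Gamma\|_p-1}{t}=\max_{\|y\|_p=1}\langle\varphi(y),\Gamma y\rangle.\tag{1}$$

It is convex and subadditive, $\mu_p(\Gamma)\le\|\Gamma\|_p$, and $\mu_q(\Gamma^\top)=\mu_p(\Gamma)$. For a $\pi$-periodic function $f$, let $\hat f(m):=\frac1\pi\int_0^\pi f(\theta)\mathrm e^{-2\mathrm jm\theta}\,\mathrm d\theta$.

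## II. Exactness of the Matrix-Measure Certificate

### A. Problem Statement

Let $p\in(1,\infty)$ and $A\in\mathbb R^{n\times n}$. In the setting of [1], $A$ is the matrix of the average system. Throughout, $R\in\mathbb R^{r\times n}$ has full column rank and rows $a_1^\top,\dots,a_r^\top$, and $V_{R,p}(x):=\frac1p\|Rx\|_p^p$. Define the true and the certified rates

$$\nu_p(A,R):=\max_{\|Rx\|_p=1}\langle\nabla V_{R,p}(x),Ax\rangle,\qquad \bar\nu_p(A,R):=\inf_{\Gamma R=RA}\mu_p(\Gamma).$$

We call $V_{R,p}$ a *Lyapunov function* for $A$ if $\nu_p(A,R)<0$. This is the property required by the switching laws of [1]. A *certificate* for $(A,R)$ is a matrix $\Gamma$ with $\Gamma R=RA$ and $\mu_p(\Gamma)<0$. Taking $y=Rx$ in (1) gives $\nu_p\le\bar\nu_p$, which is the content of [1, Lemma IV.1]. Our aim is to decide when equality holds.

### B. Quotient Functions

Given $L\in\mathbb R^{k\times n}$ and a subspace $F\subseteq\mathbb R^k$, consider the *quotient function*

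$$\Phi(a):=\frac1p\min_{w\in F}\|La+w\|_p^p,\tag{2}$$

and let $w(a)$ be the unique minimizer. It is characterized by $\varphi(La+w(a))\perp F$. The function $\Phi$ is convex, and freezing $w=w(a)$ gives a differentiable majorant that touches it at $a$. Hence $\Phi$ is continuously differentiable, with

$$\nabla\Phi(a)=L^\top\varphi(La+w(a)).\tag{3}$$

For any differentiable $\Psi:\mathbb R^n\to\mathbb R$, define

$$\mathcal D(\Psi):=\sum_{i=1}^r\langle\nabla\Psi(a_i),A^\top a_i\rangle.$$

The simplest quotient functions are $\Phi_x(a):=\frac1p|\langle a,x\rangle|^p$, for which $\mathcal D(\Phi_x)=\langle\nabla V_{R,p}(x),Ax\rangle$. The Lyapunov property involves only these. A certificate constrains all quotient functions.

**Lemma II.1.** *If $(A,R)$ has a certificate, then $\mathcal D(\Phi)\le0$ for every quotient function $\Phi$.*

*Proof.* Let $y_i:=La_i+w(a_i)$. The identity $\Gamma R=RA$ reads $A^\top a_i=\sum_l\Gamma_{i,l}a_l$. By (3) and $\varphi(y_i)\perp F$,

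$$\mathcal D(\Phi)=\sum_{i,l}\Gamma_{i,l}\langle\varphi(y_i),La_l\rangle=\sum_{i,l}\Gamma_{i,l}\langle\varphi(y_i),y_l\rangle.$$

Each of the $k$ coordinates makes a nonpositive contribution, by (1). ∎

The next lemma, proved in Appendix A, shows that the additional constraints are redundant in the plane when $p<2$.

**Lemma II.2.** *Let $p\in(1,2)$ and $n=2$. For every quotient function $\Phi$ there is a finite positive measure $\varrho$ on the unit circle such that $\Phi=\int\Phi_x\,\mathrm d\varrho(x)$.*

In other words, every two-dimensional subspace of a quotient of $\ell_p^k$ embeds isometrically in $L_p$. For $p>2$, or in dimension three, the additional constraints matter as soon as $R$ has one extra row. The following lemma is proved in Appendix B.

**Lemma II.3.** *Suppose that $p>2$ and $(n,r)=(2,3)$, or that $p\in(1,2)$ and $(n,r)=(3,4)$. Then there exist $A$, $R$ and a quotient function $\Phi$ such that $\nu_p(A,R)<0$ and $\mathcal D(\Phi)>0$.*

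### C. An Extension Theorem in the Plane

**Theorem II.4.** *Let $p\in(1,2)$, let $R\in\mathbb R^{r\times2}$ have full column rank, and let $S\in\mathbb R^{s\times2}$. Then $\|Sx\|_p\le\|Rx\|_p$ for all $x\in\mathbb R^2$ if and only if $S=GR$ for some $G\in\mathbb R^{s\times r}$ with $\|G\|_p\le1$.*

*Proof.* Only the direct implication needs an argument. Equip $\mathbb R^{r\times s}$ with the norm

$$\|M\|_*:=\inf\Big\{\sum_l\|y_l\|_p\|z_l\|_q:\ M=\sum_ly_lz_l^\top\Big\}=\inf\big\{|Y|_p|Z|_q:\ M=YZ^\top\big\}.$$

The two infima agree by Hölder's inequality and by rescaling each pair so that $\|y_l\|_p^p=\|z_l\|_q^q$. We claim that

$$\operatorname{tr}(SX)\le\|RX\|_*\qquad\text{for all }X\in\mathbb R^{2\times s}.\tag{4}$$

Let $RX=YZ^\top$. Then $X^\top=ZL$ with $L:=(R^\dagger Y)^\top$. For $F:=\ker Z$, the function (2) satisfies

$$p\,\Phi(a)=\min\{\|u\|_p^p:\ Zu=X^\top a\}.$$

Since $X^\top a_i=ZY_{i:}^\top$, we have $\sum_ip\,\Phi(a_i)\le|Y|_p^p$.

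Let $b_1^\top,\dots,b_s^\top$ be the rows of $S$. By hypothesis, $\sum_l\Phi_x(b_l)\le\sum_i\Phi_x(a_i)$ for every $x$. By Lemma II.2, the same inequality holds for $\Phi$. Two applications of Hölder's inequality now give

$$\operatorname{tr}(SX)=\sum_l[X^\top b_l]_l\le\sum_l|Z_{l:}|_q\big(p\,\Phi(b_l)\big)^{1/p}\le|Z|_q|Y|_p,$$

which proves (4).

By the Hahn–Banach theorem, the functional $RX\mapsto\operatorname{tr}(SX)$ extends to a functional $M\mapsto\operatorname{tr}(GM)$ of norm at most one. Then $GR=S$. Taking $M=yz^\top$ yields $z^\top Gy\le\|y\|_p\|z\|_q$, so $\|G\|_p\le1$. ∎

### D. Classification of the Exact Cases

**Theorem II.5.** *Let $p\in(1,\infty)$ and $1\le n\le r$. The following are equivalent:*

*a) every pair $(A,R)$ of these dimensions for which $V_{R,p}$ is a Lyapunov function has a certificate;*

*b) $\bar\nu_p(A,R)=\nu_p(A,R)$ for every pair $(A,R)$ of these dimensions;*

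*c) $n=1$, or $r=n$, or $p=2$, or both $n=2$ and $p<2$.*

*Proof.* The implication b) ⇒ a) is immediate.

*c) ⇒ b).* Adding $cI$ to $A$ adds $c$ to both rates, so we may assume $\nu_p(A,R)=0$. If $n=1$, then $A=0$ and we take $\Gamma=0$. If $r=n$ or $p=2$, then $\Gamma=RAR^\dagger$ has $\mu_p(\Gamma)=0$ by (1).

Let $n=2$ and $p<2$. For $t>0$ we have $\|R\mathrm e^{tA}x\|_p\le\|Rx\|_p$ for all $x$. Theorem II.4 provides $G_t$ with $G_tR=R\mathrm e^{tA}$ and $\|G_t\|_p\le1$. Define

$$\Gamma_t:=\frac{G_t-I}{t}+R\Big(A-\frac{\mathrm e^{tA}-I}{t}\Big)R^\dagger.\tag{5}$$

Then $\Gamma_tR=RA$. The first term has nonpositive measure, and the second tends to zero as $t\to0^+$. Hence $\bar\nu_p(A,R)\le0$.

*a) ⇒ c).* If c) fails, then $r>n$, and either $p>2$ and $n\ge2$, or $p<2$ and $n\ge3$. Start from the corresponding example of Lemma II.3. Replace $A$, $R$ and $L$ by $\operatorname{diag}(A,-I)$, $\operatorname{diag}(R,I)$ and $[L,\ 0]$ to reach dimension $n$, and append zero rows to $R$ to reach $r$ rows. The Lyapunov property is preserved and $\mathcal D(\Phi)>0$ is unchanged. By Lemma II.1, there is no certificate. ∎

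**Remark II.6.** The rate $\bar\nu_p$ is the optimal value of the convex program over $r\times r$ matrices in [1, Sec. IV-A]. For $n=2$ and $p\le2$, this value is therefore a maximum over a single angle.

**Remark II.7.** Say that a normed space has the *self-extension property* if every linear map of a subspace into itself extends to the whole space with the same norm (cf. [4]). By (5), this property of $\ell_p^r$ implies b) for all $n\le r$. Theorems II.4 and II.5 thus show that, for $1<p<\infty$, $\ell_p^r$ has it exactly when $p=2$, or $r\le2$, or both $r=3$ and $p<2$.

## III. Eigenvalues and the Order of a Certificate

### A. Optimality of Equally Spaced Rows

For $\alpha\in\mathbb R$ and $\omega>0$, let

$$C:=C(\alpha,\omega):=\begin{bmatrix}-\alpha&\omega\\-\omega&-\alpha\end{bmatrix}.$$

Since $Ce(\theta)=-\alpha e(\theta)+\omega e'(\theta)$, every $R\in\mathbb R^{r\times2}$ satisfies

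$$\nu_p(C,R)=-\alpha+\omega\max_\theta\frac{f_R'(\theta)}{p f_R(\theta)},\qquad f_R(\theta):=\|Re(\theta)\|_p^p.\tag{6}$$

For $r\ge2$, let $Q_r$ be the matrix of [3], [1] with rows $[\cos(i\pi/r),\ \sin(i\pi/r)]$, $i=0,\dots,r-1$. Define

$$f_r(\theta):=f_{Q_r}(\theta)=\sum_{i=0}^{r-1}\Big|\sin\Big(\theta+\frac{i\pi}r\Big)\Big|^p,\qquad\kappa_p(r):=\max_\theta\frac{f_r'(\theta)}{pf_r(\theta)}.$$

Note that $\kappa_2(r)=0$. For $p<2$, no choice of directions and weights does better than $Q_r$. The proof is given in Appendix C.

**Lemma III.1.** *Let $p\in(1,2)$ and $r\ge2$.*

*a) $\kappa_p(r)>0$, and $r^p\kappa_p(r)\to K_p$ as $r\to\infty$, where*

$$K_p:=\frac{4\,[(p/2)!]^2\sin(\pi p/2)}{\pi p}\ \max_t\sum_{m\ge1}\frac{\sin mt}{m^p}$$

*and the factorial is defined through Euler's gamma function.*

*b) Every $R\in\mathbb R^{r\times2}$ of full column rank satisfies $\max_\theta f_R'/(pf_R)\ge\kappa_p(r)$.*

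### B. The Exact Sector

Theorem II.5 converts Lemma III.1 into a statement about matrices. Transposition then carries it over to $p>2$.

**Theorem III.2.** *Let $p\in(1,\infty)$, $p_*=\min\{p,q\}$, $r\ge2$, $\alpha\in\mathbb R$ and $\omega>0$. The following are equivalent:*

*a) $-\alpha+\mathrm j\omega$ is an eigenvalue of some $\Gamma\in\mathbb R^{r\times r}$ with $\mu_p(\Gamma)<0$;*

*b) the pair $(C(\alpha,\omega),Q_r)$ has a certificate;*

*c) $\alpha>\omega\,\kappa_{p_*}(r)$.*

*If $p\le2$, they are also equivalent to:*

*d) $V_{R,p}$ is a Lyapunov function for $C(\alpha,\omega)$ for some $R\in\mathbb R^{r\times2}$.*

*Proof.* For every $p$, b) implies a), because $\Gamma Q_r=Q_rC$ and $Q_r$ is injective.

*Case $p\le2$.* Assume a). The real and imaginary parts of an eigenvector are the columns of a full column rank matrix $R$ with $\Gamma R=RC$, which gives d). Next, d) implies c) by (6) and Lemma III.1b); for $p=2$ it suffices that $\max f_R'\ge0$. Finally, c) says that $\nu_p(C,Q_r)<0$, and b) follows from Theorem II.5.

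*Case $p>2$.* Since $\mu_q(\Gamma^\top)=\mu_p(\Gamma)$, the first case shows that a) and c) are equivalent. It remains to derive b) from c).

Replacing $C$ by $C^\top$ changes the sign of $f_R'$ in (6). As $f_r$ is even, c) gives $\nu_q(C^\top,Q_r)<0$. By Theorem II.5, there is $\Gamma$ with

$$\Gamma Q_r=Q_rC^\top,\qquad\mu_q(\Gamma)<0.\tag{7}$$

Let $\Pi y:=[y_2,\dots,y_r,-y_1]^\top$. This is an isometry of $\ell_q^r$ with $\Pi^r=-I$. Moreover, $\Pi Q_r=Q_rO$ for a rotation $O$, which commutes with $C^\top$. Thus (7) holds for each $\Pi^i\Gamma\Pi^{-i}$ and, by convexity, for their average over $i=0,\dots,r-1$.

We may therefore assume that $\Gamma$ commutes with $\Pi$. Since $\Pi$ has simple eigenvalues, $\Gamma=g(\Pi)$ for a real polynomial $g$, and (7) gives $g(O)=C^\top$. Consequently,

$$\Gamma^\top Q_r=g(\Pi^{-1})Q_r=Q_r\,g(O^\top)=Q_rC,\qquad\mu_p(\Gamma^\top)<0,$$

which is b). ∎

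By (1), real eigenvalues of a matrix with $\mu_p<0$ are negative, and multiples of $I$ realize all negative values. The set of all eigenvalues of real $r\times r$ matrices with $\mu_p<0$ is therefore

$$\{\lambda\in\mathbb C:\ \operatorname{Re}\lambda<-\kappa_{p_*}(r)\,|\operatorname{Im}\lambda|\}.$$

**Corollary III.3.** *Let $p\in(1,\infty)$. Let $A$ be Hurwitz, with $n_0$ real eigenvalues and nonreal pairs $-\alpha_i\pm\mathrm j\omega_i$, $\omega_i>0$, counted with multiplicity. Let $r_i$ be the least $r\ge2$ with $\kappa_{p_*}(r)<\alpha_i/\omega_i$.*

*a) If $(A,R)$ has a certificate, then $R$ has at least $r_i$ rows for every $i$. Some $R$ with $n_0+\sum_ir_i$ rows has a certificate, and this number is minimal when $n=2$.*

*b) If $p\ne2$, then $r_i\sim(K_{p_*}\omega_i/\alpha_i)^{1/p_*}$ as $\omega_i/\alpha_i\to\infty$.*

*Proof.* Every eigenvalue of $A$ is an eigenvalue of the certificate, so the lower bound follows from Theorem III.2.

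By the real Jordan form, $A$ is similar to $A_{\rm d}+\eta N$ for every $\eta>0$. Here $N$ is fixed, and $A_{\rm d}$ is block diagonal, with the real eigenvalues and the matrices $C(\alpha_i,\omega_i)$ as blocks. For $R:=\operatorname{diag}(I_{n_0},Q_{r_1},Q_{r_2},\dots)$, Theorem III.2 and (1) give a block-diagonal certificate $\Gamma$ for $(A_{\rm d},R)$. For small $\eta$, the matrix $\Gamma+\eta RNR^\dagger$ is a certificate for $(A_{\rm d}+\eta N,R)$. Absorbing the similarity into $R$ proves a).

Item b) follows from Lemma III.1a). ∎

## IV. Example

Consider a switched affine system whose average matrix is $C(1,\omega)$, and take $R=Q_3$. The polytopic step of [1] succeeds only for $\omega<\cot(\pi/6)\approx1.73$.

For $p=4/3$, evaluating the maximum that defines $\kappa_{4/3}(3)$ gives approximately $0.187$. Thus $V_{R,4/3}$ is a Lyapunov function, and has a certificate, exactly when $\omega<1/\kappa_{4/3}(3)\approx5.35$. No other matrix with three rows enlarges this range.

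For $p=4$, we have $\|Q_3x\|_4^4=\frac98\|x\|_2^4$. Hence $V_{R,4}$ is a Lyapunov function for every $\omega$, and the switching laws of [1] apply. Nevertheless, a certificate of order three exists only for $\omega<1/\kappa_{4/3}(3)$, and the least order of a certificate grows like $\omega^{3/4}$.

## V. Conclusion

For $1<p<\infty$, we classified the dimensions in which the matrix-measure certificate detects every weighted $p$-norm Lyapunov function, and we found the exact eigenvalue sector for certificates of each order. In the plane the two ranges of exponents behave differently. For $p<2$ the certificate loses nothing. For $p>2$ it inherits the limitations of the conjugate exponent, so a direct test of the Lyapunov inequality can succeed where every certificate of the same order fails.

The least order of a certificate for several oscillatory modes is only bounded here, and the discrete-time eigenvalue region is not addressed.

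## Appendix A: Proof of Lemma II.2

### A.1. Instrumental Results

For $\sigma>0$, let $c_\sigma>0$ be the mean of $|\sin\theta|^\sigma$. The Fourier coefficients of this function are $c_\sigma\gamma_m(\sigma)$, where

$$\gamma_m(\sigma):=\prod_{i=0}^{|m|-1}\frac{2i-\sigma}{2i+2+\sigma}.\tag{A.1}$$

The recurrence behind (A.1) is obtained by integrating the derivative of $\sin^{\sigma+1}\theta\,\cos((2m+1)\theta)$ over $[0,\pi]$. Multiplying $|\sin\theta|^\sigma$ by $\sin^2\theta$ gives

$$\frac{2\gamma_m(\sigma)-\gamma_{m-1}(\sigma)-\gamma_{m+1}(\sigma)}4=\frac{\sigma+1}{\sigma+2}\,\gamma_m(\sigma+2).\tag{A.2}$$

Both sides are rational in $\sigma$, so (A.2) holds for all $\sigma\notin\{-2,-4,\dots\}$.

**Lemma A.1.** *Let $p\in(1,2)$. For every smooth $\pi$-periodic $f$ there is a unique smooth $\pi$-periodic function $\mathcal Lf$, depending linearly on $f$, such that*

$$f(\theta)=\frac1\pi\int_0^\pi|\sin(\theta-t)|^p\,\mathcal Lf(t)\,\mathrm dt.\tag{A.3}$$

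*If $f\ge0$ and $f(\theta_0)=f''(\theta_0)=0$, then $\mathcal Lf(\theta_0)\le0$.*

*Proof.* By (A.1), $\gamma_m(p)\ne0$, and $1/\gamma_m(p)=\gamma_m(-p-2)$ grows at most polynomially in $m$. Hence the unique solution of (A.3) has Fourier coefficients $\gamma_m(-p-2)\hat f(m)/c_p$.

For the second claim, shift so that $\theta_0=0$. Nonnegativity forces $f'(0)=f'''(0)=0$. Thus $f=g\sin^4\theta$ with $g\ge0$ smooth and $\pi$-periodic. Summing by parts twice, with (A.2) at $\sigma=-p-2$ and $\sigma=-p$, we obtain

$$c_p\,\mathcal Lf(0)=\sum_m\gamma_m(-p-2)\hat f(m)=\frac{p+1}{p}\cdot\frac{1-p}{2-p}\sum_m\gamma_m(2-p)\hat g(m).$$

By Parseval's identity, the last sum is the mean of $g|\sin\theta|^{2-p}$ divided by $c_{2-p}$, so it is nonnegative. Its prefactor is negative. ∎

### A.2. The Representation

For $\varepsilon>0$, define

$$J(\theta,w):=\sum_{i=1}^k\big([Le(\theta)+w]_i^2+\varepsilon^2\big)^{p/2},\qquad f_\varepsilon(\theta):=\min_{w\in F}J(\theta,w).$$

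The function $J$ is smooth. In the variable $w$, it is coercive and has a positive definite Hessian. By the implicit function theorem, the minimizer $w(\theta)$ is smooth. Hence $f_\varepsilon$ is smooth, and it is $\pi$-periodic because $J(\theta+\pi,-w)=J(\theta,w)$.

Fix $\theta_0$ and set

$$\tilde w(\theta):=w(\theta_0)\cos(\theta-\theta_0)+w'(\theta_0)\sin(\theta-\theta_0)\in F,\qquad\tilde f(\theta):=J(\theta,\tilde w(\theta)).$$

We have $\tilde w-w=O(|\theta-\theta_0|^2)$, and $w(\theta)$ is a critical point of $J(\theta,\cdot)$ on $F$. Therefore

$$0\le\tilde f-f_\varepsilon=O(|\theta-\theta_0|^4).$$

Lemma A.1 gives $\mathcal Lf_\varepsilon(\theta_0)\ge\mathcal L\tilde f(\theta_0)$.

Since $\tilde w(\theta)$ is linear in $e(\theta)$, each summand of $\tilde f$ has the form $\langle e(\theta),Me(\theta)\rangle^{p/2}$ with $M$ positive definite. This is a positive multiple of $\mathbb E|\langle e(\theta),\xi\rangle|^p$, where $\xi$ is a centered Gaussian vector with covariance $M$. Pass to polar coordinates and use $\langle e(\theta),e(t+\pi/2)\rangle=\sin(\theta-t)$. The expectation then takes the form (A.3) with a smooth positive density. Thus $\mathcal L\tilde f\ge0$ and, as $\theta_0$ was arbitrary, $\mathcal Lf_\varepsilon\ge0$.

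Finally, $0\le f_\varepsilon(\theta)-p\,\Phi(e(\theta))\le k\varepsilon^p$. The positive measures $\pi^{-1}\mathcal Lf_\varepsilon(t)\,\mathrm dt$ on $[0,\pi]$ have masses $\hat f_\varepsilon(0)/c_p$, which stay bounded as $\varepsilon\to0$. Passing to a weak limit point in (A.3) gives the representation on the unit circle, and homogeneity extends it to $\mathbb R^2$. ∎

## Appendix B: Proof of Lemma II.3

Both constructions use the following consequence of compactness.

(∗) *Let $g_0,g_1$ be continuous on a compact set, with $g_0\le0$ everywhere and $g_1<0$ on the zeros of $g_0$. Then there is $c>0$ such that $g_0+\varepsilon g_1\le-c\varepsilon$ for all small $\varepsilon>0$.*

### B.1. The Case $p>2$

For parameters $\beta\in\mathbb R$ and $\varepsilon,\delta>0$, let

$$R:=\begin{bmatrix}1&\delta\\1&-\delta\\0&(\varepsilon\delta^2)^{1/p}\end{bmatrix},\qquad A:=\begin{bmatrix}-\varepsilon\delta^2&-(p-1)\beta\delta^2\\\beta&-1\end{bmatrix}.$$

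Let $\Phi$ be a quotient function such that $g(t):=\Phi(1,t)$ is twice differentiable at $0$. By homogeneity, $\nabla\Phi(1,t)=(pg(t)-tg'(t),\,g'(t))$, whose derivative at $t=0$ is $((p-1)g'(0),\,g''(0))$. Also,

$$A^\top(1,\pm\delta)=-\delta^2\big(\varepsilon,(p-1)\beta\big)\pm\delta(\beta,-1).$$

On substitution into $\mathcal D(\Phi)$, the terms containing $g'(0)$ cancel, and

$$\lim_{\delta\to0}\frac{\mathcal D(\Phi)}{\delta^2}=-2g''(0)+\varepsilon\big[\beta\,\partial_1\Phi(0,1)-p\,\Phi(0,1)-2p\,\Phi(1,0)\big].\tag{B.1}$$

We first choose $\beta$. Take the quotient function

$$\Phi(u,t):=\frac1p\min_{z\in\mathbb R}\big(|u+2z|^p+|u-z|^p+|u-z|^p+|t+z|^p\big).$$

Jensen's inequality and the choice $z=0$ give $3\le pg(t)\le3+|t|^p$. As $g$ is convex, $g'(t)=O(|t|^{p-1})$, and so $g''(0)=0$. At $(0,1)$ the minimizer $z_*$ is nonzero, and (3) gives

$$\partial_1\Phi(0,1)=(2^{p-1}-2)\varphi(z_*)\ne0.$$

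Fix $\beta$ so that the bracket in (B.1) is positive for this $\Phi$.

We next choose $\varepsilon$. For $\Phi_x$, the limit (B.1) equals

$$-2(p-1)|x_1|^{p-2}x_2^2+\varepsilon\big[\beta x_1\varphi(x_2)-|x_2|^p-2|x_1|^p\big].$$

The convergence is uniform on the unit circle because $|\cdot|^p$ is of class $C^2$. The first term vanishes only on the axes, where the bracket is negative. By (∗), we may fix $\varepsilon$ so that the expression is negative on the circle. For small $\delta$, both $\nu_p(A,R)<0$ and $\mathcal D(\Phi)>0$ hold.

### B.2. The Case $p<2$

Let $M:=\max_t\,(t-\varphi(t))/(1+|t|^p)>0$ and

$$H(u,t):=\varphi(u)t-\varphi(t)u-M(|u|^p+|t|^p)\le0.$$

For $t>0$, the expression $H(1,t)=-M-t^{p-1}+t-Mt^p$ has two sign changes. By Descartes' rule for real exponents, it has at most two positive zeros counted with multiplicity. Every zero is multiple, so there is at most one. Since $H(-t,u)=H(u,t)$ and the maximum defining $M$ is attained, $H(1,\cdot)$ has exactly two real zeros, $t_1>0$ and $t_2=-1/t_1$.

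The matrix

$$A_0:=\begin{bmatrix}-2M&1&1\\-1&-M&0\\-1&0&-M\end{bmatrix}$$

is Hurwitz, since its symmetric part is negative definite. Moreover,

$$\langle\varphi(x),A_0x\rangle=H(x_1,x_2)+H(x_1,x_3)\le0,$$

with equality exactly on the multiples of the four points $x^{il}:=(1,t_i,t_l)$.

Let $L$ have rows $x^{11},x^{12},x^{21},x^{22}$, let $F$ be spanned by $(1,-1,-1,1)$, and let $\Phi$ be given by (2). The function

$$\Delta:=\sum_{i,l}\Phi_{x^{il}}-\Phi$$

is nonnegative, and vanishes at $a$ if and only if $\varphi(La)\perp F$. This holds at the three coordinate vectors, so $\nabla\Delta$ vanishes there. It fails at $a=(-2t_1,1,1)$, where $La=(t_2-t_1)(0,1,1,2)$, because $2^{p-1}\ne2$.

For this $a$, the function $t\mapsto\Delta(\mathrm e^{tA_0^\top}a)$ is positive at $0$ and tends to zero, so its derivative is negative somewhere. After rescaling, we obtain $b\in\mathbb R^3$ with

$$\langle\nabla\Delta(b),A_0^\top b\rangle=-5.$$

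The functions $1$, $x_2$, $x_3$ and $\varphi(x_2)x_3$ are linearly independent on the four points $x^{il}$. Hence there is $A_1\in\mathbb R^{3\times3}$ such that

$$g_1(x):=\langle\varphi(x),A_1x\rangle+\varphi(b^\top x)\,b^\top A_0x$$

equals $-1$ at each of them. Let $A:=A_0+\varepsilon A_1$, and let $R$ be $I_3$ with the additional row $\varepsilon^{1/p}b^\top$. Then

$$\mathcal D(\Phi_x)=\langle\varphi(x),A_0x\rangle+\varepsilon g_1(x)+O(\varepsilon^2)$$

uniformly on bounded sets. By (∗) on the unit sphere, $\nu_p(A,R)<0$ for small $\varepsilon$. At the same time,

$$\mathcal D(\Phi)=\sum_{i,l}\mathcal D(\Phi_{x^{il}})-\mathcal D(\Delta)=-4\varepsilon+5\varepsilon+O(\varepsilon^2),$$

which is positive for small $\varepsilon$. ∎

## Appendix C: Proof of Lemma III.1

### C.1. Proof of Item a)

By (A.1),

$$f_r(\theta)=rc_p\Big(1+2\sum_{m\ge1}\gamma_{mr}(p)\cos2mr\theta\Big).\tag{C.1}$$

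The product and reflection formulas for the gamma function give

$$m^{p+1}\gamma_m(p)\to-\frac{[(p/2)!]^2\sin(\pi p/2)}{\pi}.$$

Thus (C.1) may be differentiated termwise, and $r^p\kappa_p(r)\to K_p$ follows by uniform convergence in the variable $2r\theta$.

There is $B>0$ such that, for all $m\ge1$,

$$-\gamma_m(p)=B\int_0^1t^{m-1-p/2}(1-t)^p\,\mathrm dt.$$

Indeed, both sides are positive at $m=1$ and obey the same recurrence. Insert this into the derivative of (C.1) and use

$$\sum_{m\ge1}m\rho^m\sin m\psi=\frac{\rho(1-\rho^2)\sin\psi}{(1-2\rho\cos\psi+\rho^2)^2},\qquad\rho=t^r.$$

It follows that $f_r'(\theta)$ has the sign of $\sin2r\theta$. Hence $\kappa:=\kappa_p(r)>0$, and the maximum defining $\kappa$ is attained at some

$$\tau\in\Big(0,\frac\pi{2r}\Big).\tag{C.2}$$

### C.2. Proof of Item b)

Define

$$U(\theta):=\varphi(\sin\theta)\cos\theta-\kappa|\sin\theta|^p,\qquad P(x):=U(\tau+x)+U(\tau-x).$$

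The choice of $\tau$ means that $\sum_{i=0}^{r-1}U(\tau+i\pi/r)=0$. Also, the first term of $U$ has mean zero. Therefore

$$\sum_{i=0}^{r-1}P(i\pi/r)=0,\qquad\hat P(0)=-2\kappa c_p<0.\tag{C.3}$$

On $(0,\pi)$ we have $U(\theta)=\sin^p\theta\,(\cot\theta-\kappa)$. The cotangent is decreasing there, and $\tau$ is the smallest of the angles $\tau+i\pi/r$. Hence

$$\cot\tau>\kappa.\tag{C.4}$$

*Step 1: The shape of $P$.* Since $P$ is continuous, even and $\pi$-periodic, $P(x)=\tilde P(v)$ for a continuous function of $v=\cos^2x$. Let $v_*:=\cos^2\tau$. We claim that

$$\tilde P^{(l)}\ge0\ \text{ on }[0,v_*)\ \text{ for all }l\ge1,\qquad\tilde P\ \text{ is concave on }[v_*,1].\tag{C.5}$$

The function $P$ results from applying $\frac1p\partial_\tau-\kappa$ to $|\sin(\tau+x)|^p+|\sin(\tau-x)|^p$. Expand the latter by the addition formula and the binomial series. With

$$\psi_m(v):=v^m(1-v)^{p/2-m},\qquad\lambda_m:=\frac{2m}p(\tan\tau+\cot\tau),$$

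this gives

$$\tilde P(v)=2\cos^p\tau\sum_{m\ge0}\binom p{2m}\tan^{2m}\tau\,(\lambda_m-\tan\tau-\kappa)\,\psi_m(v),\qquad v<v_*,$$

$$\tilde P(v)=2\sin^p\tau\sum_{m\ge0}\binom p{2m}\cot^{2m}\tau\,(\cot\tau-\kappa-\lambda_m)\,\psi_m(1-v),\qquad v>v_*.$$

Because $1<p<2$, all $\binom p{2m}$ are positive. Moreover, the Taylor coefficients of positive order of $-\psi_0$ and of $\psi_m$, $m\ge1$, are nonnegative.

By (C.4), the factor $\lambda_m-\tan\tau-\kappa$ is negative for $m=0$ and positive for $m\ge1$. The first series is thus a power series in $v$ whose nonconstant coefficients are nonnegative. The factor $\cot\tau-\kappa-\lambda_m$ is positive for $m=0$ and negative for $m\ge1$, so every term of the second series is concave. This proves (C.5).

*Step 2: Interpolation.* Let $v_1\le\dots\le v_{r-1}$ list the numbers $\cos^2(i\pi/r)$, $i=1,\dots,r-1$, with repetitions. They lie in $[0,v_*)$, and each nonzero value occurs twice. Put $N_l(v):=\prod_{i\le l}(v-v_i)$. The Hermite interpolant of $\tilde P$ at these nodes is

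$$\tilde h=\tilde P(v_1)+\sum_{l=1}^{r-2}d_lN_l,$$

and the divided differences $d_l$ are nonnegative by (C.5).

On $[0,v_*)$, the error $\tilde P-\tilde h$ is a nonnegative divided difference times $N_{r-1}\ge0$. On $[v_*,1]$, each $N_l$ is convex. Therefore

$$\tilde P-\tilde h\ \text{ is nonnegative on }[0,v_*]\text{ and concave on }[v_*,1].\tag{C.6}$$

Let $h(x):=\tilde h(\cos^2x)$. We check that $\hat h(m)\ge0$ for $m\ne0$. For $0\le l<r$, Gauss's binomial theorem gives

$$W_l(x):=\prod_{i=0}^{l-1}\cos\Big(x+\frac{(2i-l+1)\pi}{2r}\Big)=2^{-l}\sum_{m=0}^l\mathrm e^{\mathrm j(2m-l)x}\prod_{i=1}^m\frac{\sin((l-i+1)\pi/r)}{\sin(i\pi/r)},$$

and all these coefficients are positive. Furthermore,

$$\cos^2x-\cos^2(i\pi/r)=\cos(x+b_i)\cos(x-b_i),\qquad b_i:=\frac{(2i-r)\pi}{2r},$$

and the smallest nodes correspond to the smallest $|b_i|$. Hence, for $1\le l\le r-2$, $N_l(\cos^2x)$ equals $W_l^2$ if $r-l$ is odd, and $W_{l-1}W_{l+1}$ if $r-l$ is even. In both cases its Fourier coefficients are nonnegative, as required.

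*Step 3: The interpolant is a minorant.* Let $D:=P-h$. It vanishes at $i\pi/r$ for $i=1,\dots,r-1$. Since $\hat h(m)=0$ for $|m|\ge r$, we have $\sum_{i=0}^{r-1}h(i\pi/r)=r\hat h(0)$. By (C.3),

$$\hat h(0)=-D(0)/r,\qquad\hat D(0)=\hat P(0)+D(0)/r<D(0)/r.\tag{C.7}$$

Suppose that $D(0)<0$. By (C.6), $D\ge D(0)$ for $|x|\le\tau$, and $D\ge0$ for $\tau\le|x|\le\pi/2$. Using (C.2), we get

$$\hat D(0)\ge\frac{2\tau}\pi D(0)>\frac{D(0)}r,$$

contradicting (C.7). Thus $D(0)\ge0$, and (C.6) shows that $D\ge0$ everywhere.

*Step 4: The energy bound.* After rescaling $R$, write

$$f_R(\theta)=\sum_{i=1}^rw_i|\sin(\theta-\theta_i)|^p,\qquad w_i\ge0,\quad\sum_iw_i=1.$$

Steps 2 and 3, the inequality $\sum_iw_i^2\ge1/r$, and (C.7) give

$$\sum_{i,l}w_iw_lP(\theta_i-\theta_l)\ge\sum_m\hat h(m)\Big|\sum_iw_i\mathrm e^{2\mathrm jm\theta_i}\Big|^2+D(0)\sum_iw_i^2\ge\hat h(0)+\frac{D(0)}r=0.$$

The left-hand side equals $2\sum_iw_i\big(\frac1pf_R'-\kappa f_R\big)(\theta_i+\tau)$. Hence $f_R'\ge p\kappa f_R$ at one of the points $\theta_i+\tau$. Since $f_R>0$, item b) follows. ∎
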